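# The Price of Reusing the Training Data in the Bootstrap of Convex Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Barut and Jin obtain confidence intervals for a deep network by freezing its features and bootstrapping a convexified convolutional neural network (CCNN) on top of them. When no independent pre-trained network exists, they learn the features from the training sample and then make the network "forget" it. We prove a lower bound that applies to every forgetting procedure and architecture with bounded CCNN scores.

We use a random binary task with $p$ images, a weak label signal $\delta\to0$, and $p/\delta^2\ll n\ll p^2/\delta^2$ observations. Suppose the CCNN keeps a fixed share above 19% of the achievable log-likelihood gain. If its 95% percentile intervals are valid, their mean length is $\Omega(p/(n\delta))$, which is of larger order than $n^{-1/2}$. With $o(p^2/(n\delta^2))$ features and asymptotically full gain, the coverage tends to zero.

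Under logarithmic margins on the parameters, an extractor that forgets nothing matches both the length and the number of features, up to an arbitrarily slowly growing factor. Under the same conditions, independent pre-training gives length $O(n^{-1/2})$ with one feature.

## 1 Introduction

Refitting only the last part of a network is a cheap way to measure the uncertainty of its predictions. Du, Barut and Jin (2021) take this part to be a CCNN (Zhang, Liang and Wainwright 2017) and study the consistency of its bootstrap. Their theory needs the frozen features to be independent of the training sample.

For applications without such features, they propose three procedures: Train and Forget, Train and Flip, and Train and Perturb. Each trains a network on the sample and then degrades it. They argue, without claiming a proof, that the filters stay useful while the dependence disappears.

A counterexample to one of these procedures would leave open whether a better one works. A proof that the features remain dependent on the sample would not settle the matter either, because an interval can be valid in spite of dependence. We therefore ask directly how short valid intervals can be, over all ways of producing useful features from the training sample. We use the two criteria of Du, Barut and Jin, which are log-likelihood and interval length.

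We make three contributions, for the weak-signal tasks and sample sizes described in the abstract.

- First, every extractor with bounded scores must give up log-likelihood, give up coverage, or produce intervals of mean length $\Omega(p/(n\delta))$ (Theorem 1).
- Second, long intervals are only available to wide networks. With bounded scores, $o(p^2/(n\delta^2))$ features and a share $\rho$ of the achievable gain, the signal-weighted coverage is asymptotically at most $\sqrt{1-\rho}$ at every nominal level (Theorem 2).
- Third, under logarithmic margins on the parameters, both orders are attained up to an arbitrarily slowly growing factor without any forgetting (Theorem 3 and Corollary 4).

Section 2 reviews related work. Sections 3 and 4 describe the model and the procedures. Section 5 states the results, Section 6 compares the approaches, and Section 7 concludes. The proofs are in the Appendix.

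## 2 Related Work

One line of work studies inference with a first stage fitted on the same sample. Cattaneo, Jansson and Ma (2019) show that a least-squares first stage with about $\sqrt n$ covariates causes a first-order bias, and they correct it by the jackknife. McGrath and Mukherjee (2022) prove that sample splitting is necessary for particular estimators of a doubly robust functional at low regularity. Chen, Syrgkanis and Austern (2022) show that splitting is unnecessary for sufficiently stable first stages. The $p/n$ bias of particular learners is thus well known. Our lower bound also covers a first stage designed to cancel that bias, with any number of output features.

A second line shows that accurate learners must correlate with their samples. It includes fingerprinting (Bun, Ullman and Vadhan 2014; Dwork et al. 2015) and memorization bounds (Feldman 2020; Attias et al. 2024; Nikolaou 2026). We borrow its use of a conjugate prior, in particular from Steinke and Ullman (2017). Those results concern privacy, tracing or information, and do not by themselves bound the coverage of an interval.

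To pass from correlation to coverage, we compare a bootstrap replicate with a posterior draw, an idea that goes back to Rubin (1981). We make the comparison precise enough with the transport bound of Bobkov (2018). The remaining ingredient is a dimension-free inequality for CCNN minimizers (Lemma 2), which prevents the features from hiding the resulting shift. We know of no earlier lower bound on bootstrap interval length that holds over all feature extractors in this way.

## 3 Convex Convolutional Neural Networks

Images are indexed by $j\in[p]$, and labels are $y\in\{\pm1\}$. For a law $Q$ on the $2p$ cells $(j,y)$, put
$$W_j(Q)=Q_{j,+}+Q_{j,-},\qquad M_j(Q)=Q_{j,+}-Q_{j,-},\qquad m_j(Q)=M_j(Q)/W_j(Q),$$
with $0/0=0$. We omit the argument when $Q$ is the population law $P$. For $u,v\in\mathbb R^p$ and $F\subset[p]$, we write $\langle u,v\rangle=\sum_jW_ju_jv_j$, $\|u\|^2=\langle u,u\rangle$ and $W(F)=\sum_{j\in F}W_j$.

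A feature map $\phi$ assigns a matrix of patch features to each image. The CCNN with parameter $A$ has logit $\langle A,\phi(j)\rangle_F$. We call half of this logit the *score* $h_j$, so the predicted probability is $(1+\tanh h_j)/2$. Up to the constant $\log2$, the penalized log-loss of Du, Barut and Jin under $Q$ is
$$\sum_j\big[W_j(Q)\log\cosh h_j-M_j(Q)h_j\big]+\lambda\|A\|_{*\mu},\tag{1}$$
where $\lambda,\mu>0$ and
$$\|A\|_{*\mu}=\max_{\|Z\|_{\rm op}\le1}\Big(\langle A,Z\rangle_F-\frac\mu2\|Z\|_F^2\Big).$$
The objective is convex, differentiable and coercive. A fixed measurable rule breaks ties between minimizers. The *width* of $\phi$ is the dimension of the space of its score vectors, which is at most the number of entries of $A$.

## 4 Bootstrapping with CCNN

### 4.1 Bootstrap CCNN

Let $P_n$ be the empirical law of $n$ independent observations from $P$. Let $P^*$ be the empirical law of $n$ draws from $P_n$. With $\phi$ frozen, minimizing (1) under $P$, $P_n$ and $P^*$ gives scores $h$, $\hat h$ and $g$, and probabilities $\pi$, $\hat\pi$ and $\pi^*$.

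As in Theorem 1 of Du, Barut and Jin, the target is the penalized population prediction $\pi$ for the given features. Approximation error and regularization bias therefore do not count against an interval.

Write $\Pr^*$ for probability given the sample and $(\phi,\lambda,\mu)$. For a fixed $\alpha\in(0,1/2)$, the percentile interval is
$$I_j=\{v:\ {\Pr}^*(\pi_j^*\le v)\ge\alpha/2\ \text{ and }\ {\Pr}^*(\pi_j^*\ge v)\ge\alpha/2\}.$$
It satisfies $\Pr^*(\pi_j^*\notin I_j)\le\alpha$.

### 4.2 Transfer Learning

An *extractor* is any measurable map from the sample and independent randomness to $(\phi,\lambda,\mu)$. The randomness may include an unrelated dataset, random labels or weight noise. All three forgetting procedures are therefore extractors.

An extractor has *bounded scores* if, for some constant $K$, all entries of $h$, $\hat h$ and $g$ lie in $[-K,K]$ with probability tending to one. This is automatic, in any dimension, when $\lambda$ and $\mu$ are fixed and $\max_j\|\phi(j)\|_F$ is bounded. Indeed, comparison with $A=0$ gives $\|A\|_F-\mu/2\le\|A\|_{*\mu}\le(\log2)/\lambda$.

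We measure the usefulness of the features by the *gain*
$$G=\frac{\log2-\text{population log-loss of }\pi}{\log2-\text{Bayes log-loss}}.$$
Predicting $1/2$ everywhere has gain $0$, and the true conditional probabilities have gain $1$.

Our upper bound uses the following extractor, which has width at most $k$.

> **Algorithm 1: Block features**
>
> **Input:** the sample, $\lambda,\mu>0$, and a fixed partition of $[p]$ into $k\le p$ blocks with sizes in $[p/(2k),2p/k]$.
>
> 1. Compute the mean label $w_j=m_j(P_n)$ of each image.
> 2. For $j$ in block $b$, set $\phi(j)=2\lambda n\,w_j\,e_be_b^\top\in\mathbb R^{k\times k}$.
>
> **Output:** $(\phi,\lambda,\mu)$.

## 5 Theoretical Results

The *random task* draws $P$ from the Dirichlet law on the $2p$ cells with all parameters equal to an integer $a$. Its signal strength is
$$\delta^2=\mathbb E\,m_j^2=\frac1{2a+1},\qquad\text{and we put}\qquad\Delta=\frac p{n\delta}.$$
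The lower bounds assume that, as $n\to\infty$,
$$\delta\to0,\qquad p/\delta^2\ll n\ll p^2/\delta^2.\tag{2}$$
The last two conditions say that $n^{-1/2}\ll\Delta\ll\delta$.

We evaluate coverage at a test image $X$, drawn last, which equals $j$ with probability $W_jm_j^2/\|m\|^2$. Each image is thus weighted by its share of the signal. We call the intervals *valid* if $\liminf\Pr(\pi_X\in I_X)\ge1-\alpha$. The weights depend only on $P$, so this is weaker than asymptotic coverage $1-\alpha$ uniformly over tasks and images.

**Theorem 1.** *Consider the random task under (2). Take any extractor with bounded scores and $G\ge\rho-o_P(1)$, where $\rho\in(0,1]$ is fixed. For every deterministic $\ell=o(\Delta)$,*
$$\limsup\Pr\big(\pi_X\in I_X\text{ and }|I_X|\le\ell\big)\le\alpha+\sqrt{1-\rho}.$$
*In particular, if $\rho>4\alpha(1-\alpha)$ and the intervals are valid, then*
$$\mathbb E\sum_jW_j|I_j|=\Omega\Big(\frac p{n\delta}\Big).$$

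At the 95% level, the condition is $\rho>0.19$. The length in the last display is averaged over ordinary test images.

The proof couples the population with a bootstrap resample. Under this coupling, the resample looks like the population with its signal inflated by a factor of about $1+p/(n\delta^2)$. Any CCNN that uses the signal must respond to the inflation, so a short interval cannot contain both predictions.

Theorem 1 leaves room for coverage through long intervals. The next result rules this out for narrow networks, including every architecture of fixed width.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose the width is at most a deterministic $k=o(p^2/(n\delta^2))$. Then, for every fixed $\alpha$,*
$$\limsup\Pr(\pi_X\in I_X)\le\sqrt{1-\rho}.$$
*If $\rho=1$, the coverage at an ordinary test image drawn from $P$ also tends to zero.*

The upper bound holds task by task and needs no prior.

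**Theorem 3.** *Let $\delta\in(0,1]$ satisfy $n\delta^2/(p\log n)\to\infty$. Consider deterministic tasks with $\max_j|m_j|\to0$ and $1/2\le pW_j\le2$ for all $j$. Suppose every block $S$ satisfies*
$$\delta_S^2:=\sum_{j\in S}W_jm_j^2\ge\frac{\delta^2}{8k}.$$
*Then Algorithm 1 has bounded scores and $G\to1$ in probability. If also $k\gg p^2/(n\delta^2)$, then for every sequence of images $j$,*
$$\liminf\Pr(\pi_j\in I_j)\ge1-\alpha,\qquad|I_j|=O_P\Big(\big(1+|m_j|/\delta\big)\sqrt{k/n}\Big).$$
*If $w$ is computed from an independent sample of size $n$, all these conclusions hold without the condition $k\gg p^2/(n\delta^2)$.*

**Corollary 4.** *For the random task, suppose that $a$, $p$ and $n\delta^2/p$ all grow faster than $\log n$. Each of the following has bounded scores, gain tending to one, and valid intervals.*

1. *Algorithm 1 with $k=\lceil L_np^2/(n\delta^2)\rceil$, for any sufficiently slowly growing $L_n\to\infty$. Here $|I_X|=O_P(n^{-1/2}+\sqrt{L_n}\,\Delta)$.*
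2. *Algorithm 1 with $k=1$, provided $n\gg p^2/\delta^2$. Here $|I_X|=O_P(n^{-1/2})$.*
3. *Algorithm 1 with $k=1$ and $w$ from an independent sample. Here $|I_X|=O_P(n^{-1/2})$.*

We add three remarks.

First, $\delta$ may tend to zero arbitrarily slowly in Theorems 1 and 2. Given $K,\alpha,\rho$ and $\varepsilon>0$, their two $\limsup$ bounds therefore hold with an extra $\varepsilon$ for every sufficiently large constant $a$. Otherwise a diagonal sequence with $a\to\infty$ would contradict them.

Second, the lower bounds concern percentile intervals for (1), fitted on the whole sample with frozen features. They do not cover bias-corrected intervals, or procedures that relearn the features in each replicate.

Third, the proofs use the score bound and a task in which images repeat. We make no claim for unbounded scores or atomless image laws. We also do not claim that the term $\sqrt{1-\rho}$ is optimal for $\rho<1$.

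## 6 Comparison of Transfer Learning Approaches

Table 1 specializes the results to $p=\lceil n^{3/4}\rceil$ and $a=\lceil\log^2n\rceil$.

| Source of the features | Width | Coverage | Length |
|---|---|---|---|
| Independent sample | $1$ | valid | $O_P(n^{-1/2})$ |
| Same sample, any forgetting | $o(\sqrt n\log^2n)$ | tends to $0$ | not applicable |
| Same sample, any forgetting | any | if valid | mean $\Omega(n^{-1/4}\log n)$ |
| Same sample, Algorithm 1 | $O(L_n\sqrt n\log^2n)$ | valid | $O_P(\sqrt{L_n}\,n^{-1/4}\log n)$ |

*Table 1: Proved rates for extractors with bounded scores and gain tending to one.*

The first row is also available by splitting the sample in half. Splitting changes the sample size by a constant factor, whereas reuse lengthens the intervals by a power of $n$.

## 7 Conclusion

On the random task, under the conditions of Corollary 4, forgetting has no room to improve the rates by more than an arbitrarily slowly growing factor in the range (2). Accurate extractors with bounded scores need long intervals and many features there, and Algorithm 1 attains both orders without forgetting. For $n\gg p^2/\delta^2$, plain reuse is already valid with length $O_P(n^{-1/2})$. The independence assumption in the transfer learning framework of Du, Barut and Jin therefore cannot in general be replaced by a forgetting step.

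## Appendix

Throughout, $C$ denotes an absolute constant. Sections A to E assume (2), which implies $p\to\infty$. Their arguments also apply along subsequences. Put $\beta=2pa/n$, so that $\beta\to0$ and $\beta\delta/\Delta\to1$.

### A. The random task

The $m_j$ are independent copies of $2\,\mathrm{Beta}(a,a)-1$, and they are independent of $(W_j)$. Each $W_j$ is $\mathrm{Beta}(2a,2a(p-1))$. For $a\ge4$,
$$\mathbb Em_j^4\le3\delta^4,\qquad\mathbb E(pW_j)^{-6}\le C,\qquad\mathbb E(pW_j-1)^8\le C\delta^8.\tag{3}$$
The first two bounds follow from the Beta moment formula. For the third, write $W_1=\gamma_1/\sum_i\gamma_i$ with independent $\mathrm{Gamma}(2a)$ variables. The sum is independent of $W_1$, so the moment equals
$$\frac{\mathbb E(p\gamma_1-\sum_i\gamma_i)^8}{\mathbb E(\sum_i\gamma_i)^8}\le\frac{C(p\sqrt a)^8}{(2pa)^8}.$$

**Lemma 1.** *We have $\|m\|^2/\delta^2\to1$ in $L^2$. Let $\omega_j=pM_j(P_n)^2/\delta^2$. For any random set $F\subset[p]$ chosen before $X$ is drawn,*
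$$\Pr(X\in F)=\delta^{-2}\,\mathbb E\sum_{j\in F}W_jm_j^2+o(1)=\mathbb E\sum_{j\in F}\omega_j+o(1).$$
*Moreover, $\Pr(X\in F)\to0$ if and only if $\mathbb EW(F)\to0$.*

*Proof.* Conditioning on $(W_j)$ gives
$$\mathbb E(\|m\|^2/\delta^2-1)^2\le3\,\mathbb E\sum_jW_j^2=O(1/p).$$
This proves the first claim and the first equality.

For the second equality, (3) gives
$$\mathbb E\sum_j|W_jm_j^2-pM_j^2|=\delta^2\,\mathbb E\big[pW_1|1-pW_1|\big]=o(\delta^2).$$
Also $\mathbb E\,p\sum_j(M_j(P_n)-M_j)^2\le p/n=o(\delta^2)$ and $\mathbb E\,p\sum_jM_j^2=O(\delta^2)$. By Cauchy–Schwarz, $\mathbb E\sum_j|W_jm_j^2/\delta^2-\omega_j|\to0$.

Finally, let $q=\delta^{-2}\mathbb E\sum_{j\in F}W_jm_j^2$. Cauchy–Schwarz gives $q^2\le3\,\mathbb EW(F)$. Conversely, $\mathbb EW(F)\le\Pr(|m_1|\le\varepsilon\delta)+q/\varepsilon^2$ for every $\varepsilon>0$, and $m_1/\delta$ converges in law to $N(0,1)$. ∎

### B. An inequality for CCNN minimizers

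**Lemma 2.** *Fix any $\phi,\lambda,\mu$, and suppose all $W_j>0$. Let $h$ and $g$ be the scores minimizing (1) under $P$ and under another law $Q$. Define*
$$r_j=\frac{M_j(Q)-M_j-(W_j(Q)-W_j)\tanh g_j}{W_j},$$
*and put $d=\tanh g-\tanh h$, $t=\langle m,h\rangle$ and $T=\langle r,g-h\rangle$. Then*
$$\langle\tanh h,h\rangle\le t,\qquad\langle d,g-h\rangle\le T,\qquad\langle r,h\rangle\le\sqrt{Tt}.$$

*Proof.* Let $A,A'$ be the two minimizers, and let $U,U'$ be the gradients of $\|\cdot\|_{*\mu}$ at them. The matrix $U$ is the projection of $A/\mu$ onto the operator-norm unit ball. Hence $\langle A-\mu U,Z-U\rangle_F\le0$ for all $Z$ in that ball. Taking $Z=0$ and $Z=U'$ gives
$$\langle A,U\rangle_F\ge\mu\|U\|_F^2,\qquad\langle A,U'-U\rangle_F\le\mu\langle U,U'-U\rangle_F.$$
Adding the second inequality to its counterpart for $A'$ gives $\langle A'-A,U'-U\rangle_F\ge\mu\|U'-U\|_F^2$.

Let $B$ be any matrix, with score vector $v$. The optimality condition at $A$, and its difference from the condition at $A'$, read
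$$\langle m,v\rangle=\langle\tanh h,v\rangle+\lambda\langle U,B\rangle_F,\qquad\langle r,v\rangle=\langle d,v\rangle+\lambda\langle U'-U,B\rangle_F.$$
Use $B=A$ in the first identity. Use $B=A'-A$ and then $B=A$ in the second. This yields
$$t\ge\langle\tanh h,h\rangle+\lambda\mu\|U\|_F^2,\qquad T\ge\langle d,g-h\rangle+\lambda\mu\|U'-U\|_F^2,\tag{4}$$
$$\langle r,h\rangle\le\langle d,h\rangle+\lambda\mu\|U\|_F\|U'-U\|_F.\tag{5}$$
The first two claims follow from (4).

For every $j$,
$$d_jh_j\le\sqrt{d_j(g_j-h_j)}\,\sqrt{h_j\tanh h_j}.$$
This is trivial if $d_jh_j\le0$. Otherwise $g_j$ and $h_j$ have the same sign and $|g_j|>|h_j|$. Concavity of $\tanh$ on $[0,\infty)$ then gives $d_j/(g_j-h_j)\le(\tanh h_j)/h_j$, which is the required bound. Insert it into (5), and apply Cauchy–Schwarz and (4). ∎

### C. Coupling the resample with the population

We use the following case of Bobkov's (2018) bound, also stated as equation (1) in Bonis (2020). Let $S_N$ be a sum of $N$ i.i.d. variables with mean zero, variance one and a finite sixth moment. Under the quantile coupling with a standard normal $Z$, the moment $\mathbb E|S_N-\sqrt NZ|^4$ is bounded by a constant depending only on that sixth moment.

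**Lemma 3.** *Given the sample and the extractor's output, the conditional laws of $P$ and $P^*$ can be coupled so that, for each cell $c$,*
$$P_c^*-P_c=\beta\Big(P_c-\frac1{2p}\Big)+\varepsilon_c,\qquad\text{with}\qquad\sum_{j,y}\frac{\varepsilon_{j,y}^2}{W_j}=o_P(\Delta^2).$$

*Proof.* Let $N_c$ be the cell counts. The conditional law of $P$ is Dirichlet with parameters $N_c+a$, whatever the extractor does.

Given the sample and the output, take independent standard normals $Z_c$. Quantile-couple to $Z_c$ both $\gamma_c\sim\mathrm{Gamma}(N_c+a)$ and $Y_c'\sim\mathrm{Poisson}(N_c)$. Set $P_c=\gamma_c/\sum_{c'}\gamma_{c'}$.

These variables are sums of unit exponentials and unit Poisson variables. Since $\sqrt{N_c+a}-\sqrt{N_c}\le a/\sqrt{N_c+a}$, the transport bound gives
$$\mathbb E(\gamma_c-Y_c'-a)^4\le C+Ca^2\,\mathbb E\Big(\frac a{N_c+a}\Big)^2=o(a^2).$$
The last step uses bounded convergence. Indeed, $2pP_c\to1$ in probability and $n/(pa)\to\infty$, so $N_c/a\to\infty$ in probability.

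Realize $Y'$ as the counts of the first $\nu$ terms of an i.i.d. sequence from $P_n$, where $\nu\sim\mathrm{Poisson}(n)$ is independent of the sequence. Let $Y$ count its first $n$ terms, and set $P^*=Y/n$.

Given the sample and $\nu$, the variable $|Y_c-Y_c'|$ is $\mathrm{Bin}(|\nu-n|,N_c/n)$. A binomial variable with mean $u$ has fourth moment at most $C(1+u^4)$. Also $\mathbb E(\nu-n)^4\le4n^2$ and $\mathbb E(N_c/n)^4\le C/p^4$. Therefore
$$\mathbb E(Y_c-Y_c')^4\le C(1+n^2/p^4)=o(a^2).$$
Thus $e_c=\gamma_c-Y_c-a$ satisfies $\mathbb Ee_c^4=o(a^2)$, uniformly in $c$.

Put $\zeta=\sum_c\gamma_c-n-2pa$, so that $\mathbb E\zeta^2=n+2pa$. Substituting $Y_c=\gamma_c-a-e_c$ gives the stated identity with $\varepsilon_c=(P_c\zeta-e_c)/n$. By Cauchy–Schwarz and (3),
$$\mathbb E\sum_{j,y}\frac{\varepsilon_{j,y}^2}{W_j}\le\frac Cn+\frac{Cp^2}{n^2}\max_c(\mathbb Ee_c^4)^{1/2}=o(\Delta^2).\qquad∎$$

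We work under this coupling in Sections D and E. It preserves the joint law of $P$, the sample and the features, so it preserves coverage. It also preserves the conditional law of $P^*$ given the sample and the features.

### D. Separation of the two predictions

**Lemma 4.** *Under the assumptions of Theorem 1, for every deterministic $\ell=o(\Delta)$,*
$$\limsup\Pr(|\pi_X^*-\pi_X|\le\ell)\le\sqrt{1-\rho}.$$

*Proof.* We may assume $\rho<1$, since the case $\rho=1$ follows by taking a limit. Put $\tau=1-\sqrt{1-\rho}$ and $\kappa=\cosh^{-2}K$. Work on the event that the scores are bounded by $K$, and apply Lemma 2 with $Q=P^*$. By the mean value theorem, $d_j=\sigma_j(g_j-h_j)$, where
$$\kappa\le\sigma_j\le1,\qquad\sigma_j^{-1}\le1+C_K(|g_j|+|h_j|)\tag{6}$$
for a constant $C_K$ depending only on $K$.

*Step 1: the perturbation is close to $\beta m$.* Let $V_j=1-1/(pW_j)$. Lemma 3 gives
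$$r=\beta m-\beta V\tanh g+r',\qquad\|r'\|=o_P(\Delta).$$
By (3), $\mathbb E\sum_jW_jV_j^4=\mathbb E[(pW_1-1)^4(pW_1)^{-3}]\le C\delta^4$. Hence $\|r\|=O_P(\Delta)$.

The first two inequalities of Lemma 2 give $\|h\|\le\|m\|/\kappa$ and $\|g-h\|\le\|r\|/\kappa$. So $\|h\|$ and $\|g\|$ are both $O_P(\delta)$. Since $\tanh^4u\le u^2$,
$$\|V\tanh g\|^2\le\Big(\sum_jW_jV_j^4\Big)^{1/2}\|g\|=O_P(\delta^3).$$
It follows that
$$\|r-\beta m\|=o_P(\beta\delta).\tag{7}$$

*Step 2: useful features make $T$ large.* For $|u|\le1$, the conjugate of $\log\cosh$ is
$$J(u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}\in\Big[\frac{u^2}2,\ \frac{u^2}2+u^4\Big].$$
The denominator of $G$ is $\sum_jW_jJ(m_j)=(1+o_P(1))\delta^2/2$. Since $\log\cosh h_j\ge\tau m_jh_j-J(\tau m_j)$, its numerator satisfies
$$t-\sum_jW_j\log\cosh h_j\le(1-\tau)t+\tau^2\delta^2/2+o_P(\delta^2).$$
We have $G\ge\rho-o_P(1)$ and $\rho=2\tau-\tau^2$. Therefore $t\ge(\tau-o_P(1))\delta^2$.

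By (7), $\langle r,h\rangle=\beta t+o_P(\beta\delta^2)$, which is positive with probability tending to one. The third inequality of Lemma 2 then yields
$$T\ge\langle r,h\rangle^2/t\ge(\tau-o_P(1))\beta^2\delta^2.\tag{8}$$

*Step 3: large $T$ forces many predictions apart.* Let $F=\{j:|\pi_j^*-\pi_j|>\ell\}$. Outside $F$ we have $|g_j-h_j|\le2\ell/\kappa$. These images contribute at most $2\ell\|r\|/\kappa=o_P(\Delta^2)$ to $T$.

On $F$, use
$$r_j(g_j-h_j)\le\frac{r_j^2}{2\sigma_j}+\frac{\sigma_j(g_j-h_j)^2}2.$$
By Lemma 2, the $W$-weighted sum of the last terms is at most $T/2$. Hence
$$T\le\sum_{j\in F}W_jr_j^2/\sigma_j+o_P(\Delta^2).$$
By (7), replacing $r$ with $\beta m$ costs $o_P(\Delta^2)$. By (6), then replacing $\sigma_j$ with $1$ costs at most
$$C_K\beta^2\Big(\sum_jW_jm_j^4\Big)^{1/2}(\|g\|+\|h\|)=O_P(\beta^2\delta^3).$$
Comparison with (8) gives $\delta^{-2}\sum_{j\in F}W_jm_j^2\ge\tau-o_P(1)$. The left side is nonnegative, so Lemma 1 gives $\liminf\Pr(X\in F)\ge\tau$. ∎

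### E. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The weights $\omega_j$ depend only on the sample. By Lemma 1,
$$\Pr(\pi_X^*\notin I_X)=\mathbb E\sum_j\omega_j{\Pr}^*(\pi_j^*\notin I_j)+o(1)\le\alpha+o(1).$$
If $\pi_X\in I_X$ and $|I_X|\le\ell$, then either $\pi_X^*\notin I_X$ or $|\pi_X^*-\pi_X|\le\ell$. Lemma 4 now proves the first claim.

Suppose that $\mathbb E\sum_jW_j|I_j|=o(\Delta)$ along a subsequence. By Markov's inequality, some $\ell=o(\Delta)$ has $\mathbb EW(\{j:|I_j|>\ell\})\to0$ there. Lemma 1 gives $\Pr(|I_X|>\ell)\to0$. Validity and the first claim then force $1-\alpha\le\alpha+\sqrt{1-\rho}$, that is, $\rho\le4\alpha(1-\alpha)$. ∎

*Proof of Theorem 2.* Write $\hat W_j=W_j(P_n)$, $W_j^*=W_j(P^*)$, $v=g-\hat h$ and $\|v\|_n^2=\sum_j\hat W_jv_j^2$. Subtract the optimality conditions under $P^*$ and $P_n$, and use monotonicity of the penalty gradient. On the event of bounded scores, this gives
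$$\kappa\sum_jW_j^*v_j^2\le(P^*-P_n)\big[v_x(y-\tanh\hat h_x)\big].\tag{9}$$

Expand $v$ in an orthonormal basis of the score space in $L^2(\hat W)$. The basis has at most $k$ elements. The right side of (9), evaluated at any basis element, has conditional mean zero and variance at most $4/n$. Hence that side is at most $O_P(\sqrt{k/n})\|v\|_n$.

The left side of (9) is at least $\frac\kappa2(\|v\|_n^2-4K^2b)$, where $b=\sum_j\hat W_j\mathbf 1\{W_j^*<\hat W_j/2\}$. Chernoff's bound and (3) give
$$\mathbb Eb\le\mathbb E\sum_j\hat W_je^{-n\hat W_j/8}\le\frac Cn\sum_j\mathbb E\frac1{n\hat W_j+1}\le\frac Cn\sum_j\mathbb E\frac1{nW_j}\le\frac{Cp^2}{n^2}.$$
Thus $\|v\|_n=O_P(\sqrt{k/n}+p/n)$.

Choose a deterministic $\ell$ with $\sqrt{k/n}+p/n\ll\ell\ll\Delta$. The set $D=\{j:|\pi_j^*-\hat\pi_j|>\ell\}$ has $\hat W(D)=o_P(1)$. Since $\mathbb E\sum_j|\hat W_j-W_j|\le\sqrt{p/n}$, Lemma 1 gives $\Pr(X\in D)\to0$.

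Let $D'=\{j:\Pr^*(j\in D)\ge\alpha/2\}$. By Lemma 1 again,
$$\Pr(X\in D')\le\frac2\alpha\,\mathbb E\sum_j\omega_j{\Pr}^*(j\in D)+o(1)=\frac2\alpha\Pr(X\in D)+o(1)\to0.$$
For $j\notin D'$ we have $I_j\subset[\hat\pi_j-\ell,\hat\pi_j+\ell]$. So coverage at $X\notin D\cup D'$ implies $|\pi_X^*-\pi_X|\le2\ell$, and Lemma 4 proves the bound. For $\rho=1$, apply the last part of Lemma 1 to the set $\{j:\pi_j\in I_j\}$. ∎

### F. Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Let $H(u)=\max_{|z|\le1}(uz-\mu z^2/2)$. Restricting $Z$ to diagonal matrices shows that $\|A\|_{*\mu}\ge\sum_bH(A_{bb})$, with equality for diagonal $A$. The loss depends only on the diagonal of $A$, so (1) separates over the blocks.

On the $b$th block $S$, the scores are $\theta w_j$ with $\theta=\lambda nA_{bb}$. The coefficient $\theta_Q$ fitted under $Q$ is a zero of
$$\Psi_Q(\theta)=Q\xi_\theta^w+\eta(\theta),\qquad\xi_\theta^w(x,y)=\mathbf 1_S(x)\,w_x\big(\tanh(\theta w_x)-y\big).$$
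Here $\eta(\theta)=H'(\theta/(\lambda n))/n$ is continuous and nondecreasing, and $|\eta|\le1/n$. Write $\|u\|_S^2=\sum_{j\in S}W_ju_j^2$. Note that $n\delta_S^2\ge n\delta^2/(8p)\to\infty$.

*Step 1: scores and gain.* Apply Bernstein's inequality and a union bound. With probability tending to one, every cell mass of $P_n$ and $P^*$ is within $C\sqrt{\log n/(np)}=o(\delta/p)$ of its population value. The same holds for the independent sample, if one is used. We work on this event.

Uniformly in $j$ and in $Q\in\{P,P_n,P^*\}$,
$$W_j(Q)=(1+o(1))W_j,\qquad m_j(Q)=m_j+o(\delta),\qquad w_j=m_j+o(\delta).$$
Since $W(S)\le4/k$, both $\|m(Q)-m\|_S$ and $\|w-m\|_S$ are $o(\delta_S)$. Also $\max_j|w_j|\to0$. Hence
$$\Psi_Q(\theta)=(\theta-1+o(1))\delta_S^2,$$
uniformly over the blocks and $\theta\in[0,2]$.

Each $\Psi_Q$ is strictly increasing, so $\theta_Q=1+o(1)$ uniformly. All scores therefore tend to zero, and $\|h-m\|=o(\|m\|)$. The numerator and denominator of $G$ are both $(1+o(1))\|m\|^2/2$.

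*Step 2: the effect of reuse.* Fix the block $S$ containing $j$. Define
$$Z_n=-\frac{\sqrt n}{\delta_S}(P_n-P)\big[\mathbf 1_S(x)m_xy\big].$$
The summands are bounded by $1$ and have variance $\delta_S^2-\delta_S^4$, so $Z_n$ converges in law to $N(0,1)$. We claim that
$$(P_n-P)\xi_\theta^w=(Z_n+o_P(1))\,\delta_S/\sqrt n\quad\text{uniformly in }\theta\in[0,2].\tag{10}$$

First take $m$ in place of $w$. The remainder in (10) is then
$$\int_0^\theta(P_n-P)\big[\mathbf 1_S(x)m_x^2\cosh^{-2}(um_x)\big]\,du.$$
The supremum of its absolute value has expectation at most $2\max_i|m_i|\,\delta_S/\sqrt n=o(\delta_S/\sqrt n)$.

Next, $|\xi_\theta^w-\xi_\theta^m|\le3\,\mathbf 1_S|w-m|$. By Cauchy–Schwarz, replacing $m$ with $w$ costs at most $3\chi\|w-m\|_S$, where
$$\chi^2=\sum_{c\in S\times\{\pm1\}}\frac{(P_{n,c}-P_c)^2}{P_c},\qquad\mathbb E\chi^2\le\frac{2|S|}n.$$
Given the image counts, $w_i$ has mean $m_i$ and variance at most $1/(nW_i(P_n))$. On the event that $W_i(P_n)\ge W_i/2$ for all $i$, this gives $\|w-m\|_S^2=O_P(|S|/n)$. The cost is thus $O_P(p/(kn))$, which is $o_P(\delta_S/\sqrt n)$ when $k\gg p^2/(n\delta^2)$. This proves (10).

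If $w$ comes from an independent sample, condition on it and define $Z_n$ with $w$ in place of $m$. The central limit theorem and the integral bound then apply directly. So (10) holds without the condition on $k$.

*Step 3: the interval.* For a fixed real $u$, put $\theta_u=\theta_P+u/(\sqrt n\,\delta_S)$. On $[0,2]$, the derivative of $P\xi_\theta^w$ is $(1+o(1))\delta_S^2$. The function $\eta$ varies by at most $2/n=o(\delta_S/\sqrt n)$. With (10), this gives
$$\Psi_{P_n}(\theta_u)=(u+Z_n+o_P(1))\,\delta_S/\sqrt n.$$

By monotonicity, $\theta_{P^*}\le\theta_u$ exactly when $(P^*-P_n)\xi_{\theta_u}^w\ge-\Psi_{P_n}(\theta_u)$. Given the sample and $w$, the function $\xi_{\theta_u}^w$ is fixed. It is bounded by $2$ and has $P_n$-variance $(1+o(1))\delta_S^2$. The Berry–Esseen theorem yields
$${\Pr}^*(\theta_{P^*}\le\theta_u)=\Phi(u+Z_n)+o_P(1).$$
The convergence is uniform in $u$, by monotonicity and the tightness of $Z_n$.

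Let $z=\Phi^{-1}(1-\alpha/2)$. The percentile interval for the coefficient has endpoints
$$\theta_P+\frac{-Z_n\pm z+o_P(1)}{\sqrt n\,\delta_S},$$
so it covers $\theta_P$ with probability tending to $1-\alpha$.

The interval $I_j$ is its image under the monotone map $\theta\mapsto(1+\tanh(\theta w_j))/2$, which has Lipschitz constant at most $|w_j|/2$. The coverage claim follows. The length claim follows from $|w_j|\le|m_j|+\delta$ and $\delta_S\ge\delta/\sqrt{8k}$. ∎

*Proof of Corollary 4.* In all three cases $p/k\gg\log n$, provided $L_n$ grows slowly enough.

Generate $P$ by normalizing $2p$ independent $\mathrm{Gamma}(a)$ variables. Each satisfies $\Pr(|\gamma/a-1|>u)\le2e^{-au^2/4}$ for $u\le1$. Take $u=\sqrt{12\log n/a}$, which tends to zero. With probability tending to one, $\max_j|pW_j-1|$ and $\max_j|m_j|$ are then at most $Cu$.

For $s$ i.i.d. nonnegative variables $Y_i$, Maurer's (2003) inequality gives
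$$\Pr\Big(\sum_iY_i\le\frac s2\,\mathbb EY_1\Big)\le\exp\Big(-\frac{s(\mathbb EY_1)^2}{8\,\mathbb EY_1^2}\Big).$$
With (3), it shows that $\sum_{j\in S}m_j^2\ge|S|\delta^2/2$ except with probability $e^{-|S|/24}$. A union bound gives $\delta_S^2\ge\delta^2/(8k)$ for all blocks, with probability tending to one.

The task therefore meets the conditions of Theorem 3 with probability tending to one. In cases 1 and 2, we also have $k\gg p^2/(n\delta^2)$. The conclusions of that theorem hold along every sequence of such tasks and images. They are thus uniform and can be averaged over $P$ and $X$.

Finally, $\|m\|^2/\delta^2\to1$ in probability, which needs only $p\to\infty$, and $\sum_jW_jm_j^4=O_P(\delta^4)$. Hence $|m_X|/\delta=O_P(1)$ and $|I_X|=O_P(\sqrt{k/n})$. Substituting the three choices of $k$ completes the proof. ∎
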